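# Exact Asymptotics of Covering Numbers for Multivariate Function Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the leading term of the metric entropy for classes of functions of $d\ge2$ variables defined by a condition on the distribution of a mixed derivative. The class enters the formula only through its largest correlation with a standard normal variable, and the metric only through the norm of that variable. The result covers functions of bounded $q$-variation with $q>1$, distribution functions with bounded density or bounded relative entropy, and Sobolev classes of mixed smoothness, in $\mathcal L_1$ and in every $\mathcal L_p$ with $p<\infty$.**

***Index Terms*—Bounded variation, covering numbers, distribution functions, metric entropy, mixed smoothness, rearrangement invariance.**

## I. Introduction

For a subset $\mathcal F$ of a normed space $\mathcal Y$, let $\mathcal N(\epsilon,\mathcal F,\mathcal Y)$ be the least number of balls of radius $\epsilon$ that cover $\mathcal F$. Its logarithm, the metric entropy, is the code length needed to describe every member of $\mathcal F$ to accuracy $\epsilon$. The order of the entropy is known for most classical function classes, but its leading term seldom is. For finite smoothness, the standard examples are Lipschitz functions on an interval in the uniform norm [13] and ellipsoids in Hilbert space [9], [12].

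Bartlett, Kulkarni, and Posner [2] studied how the $\mathcal L_1$ entropy of functions of bounded variation depends on all the parameters of the class. For variation $V$ on $[0,T]$ they placed it between two numerical multiples of $VT/\epsilon$. They also noted that a density constraint, as in Birgé [6], changes the dependence on the parameters. We first show that in two or more variables such questions can have exact answers. Theorem 1 gives the leading term for functions of bounded $q$-variation, $q>1$, and for two classes of distribution functions.

The second aim of [2] was to express the entropy of a general class through a simpler quantity. Under a regularity condition, the fat-shattering dimension does this up to constant factors for the worst underlying measure [17]. For Lebesgue measure, and classes defined by the distribution of a mixed derivative, Theorem 2 does it with asymptotic equality. Let $g$ be standard normal with distribution function $\Phi$, and put $\gamma_p=(E|g|^p)^{1/p}$. For a function $\varphi$ on $[0,1]^d$ with quantile function $F_\varphi^{-1}$, and a set $\mathcal K$ of such functions, the relevant quantity is

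$$\rho(\varphi)=\int_0^1F_\varphi^{-1}(u)\,\Phi^{-1}(u)\,du,\qquad \rho(\mathcal K)=\sup_{\varphi\in\mathcal K}\rho(\varphi).\tag{1}$$

Equivalently, $\rho(\varphi)$ is the maximum of $E[g\varphi]$ over all couplings of $g$ and $\varphi$.

The order of the entropy of mixed Sobolev classes was found by Smolyak, Dinh Dung, Temlyakov, Belinsky, and Kashin; see [3] and the account in [19]. The remaining endpoint orders, for sufficient smoothness, were settled recently together with the small ball problem for the Brownian sheet [5], [15], [20]. These results leave constant factors undetermined. We know of no earlier determination of the leading term for these classes outside the Hilbert case, where it follows from [12] and [14].

## II. Functions of Bounded $q$-Variation

For $\varphi\in\mathcal L_1([0,1]^d)$, let $I\varphi(x)=\int_{[0,x]}\varphi$. The norm $\|\varphi\|_q$ is the $q$-variation of $I\varphi$ in the sense of F. Riesz, and for $q=1$ it is the Vitali variation. If $\varphi$ is a probability density, $I\varphi$ is its distribution function. We write $q'$ for the exponent conjugate to $q$.

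*Theorem 1:* Let $d\ge2$ and $1\le p<\infty$, and let $\mathcal K$ and $\rho$ be given by a row of the following table.

| $\mathcal K$ | $\rho$ |
|---|---|
| functions of $\mathcal L_q$ norm at most $V$, where $1<q\le\infty$ and $V>0$ | $V\gamma_{q'}$ |
| probability densities bounded by $K>1$ | $K\,\Phi'(\Phi^{-1}(1/K))$ |
| probability densities with $\int\varphi\ln\varphi\le\kappa$, where $\kappa>0$ | $\sqrt{2\kappa}$ |

Then, as $\epsilon\to0$,

$$\ln\mathcal N(\epsilon,I\mathcal K,\mathcal L_p)\sim\frac{\gamma_p\,\rho}{\pi^d\,(d-1)!}\cdot\frac{\ln^{d-1}(1/\epsilon)}{\epsilon}.\tag{2}$$

*Comments:*

- For example, if $d=2$ and the mixed derivative is bounded by $V$, the $\mathcal L_1$ entropy is asymptotic to $2V\ln(1/\epsilon)/(\pi^3\epsilon)$.
- The effect of a density constraint can be read off exactly. By the first row and a translation, the class $0\le\varphi\le K$ has $\rho=K/\sqrt{2\pi}$. Adding the constraint $\int\varphi=1$ gives the second row, where $\rho\sim\sqrt{2\ln K}$ for large $K$.
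- The condition $d\ge2$ is needed. We have $\gamma_{q'}\to\infty$ as $q\to1$, whereas for $d=1$ the bound of [2] is uniform in $q$.
- The endpoint $q=1$ is not covered. There $\rho=\infty$ and the order itself changes: in $\mathcal L_2$ it is $\epsilon^{-1}\ln^{d-1/2}(1/\epsilon)$, by [7] together with [5] or [20]. We do not determine the constant in that case.

*Proof of Theorem 1:* We use Theorem 2 and estimates (5) and (6), which are proved independently in the next section.

The three classes satisfy (3). In the first row, $\rho(\mathcal K)=V\gamma_{q'}$ by Hölder's inequality and its equality case. In the second, $E[g\varphi]$ is largest when $\varphi$ is $K$ times the indicator of the upper tail of $g$ of probability $1/K$. In the third, the entropy inequality gives $\lambda E[g\varphi]\le\kappa+\lambda^2/2$, with equality for $\varphi=e^{\lambda g-\lambda^2/2}$ and $\lambda=\sqrt{2\kappa}$. Thus Theorem 2 with $s=1$ gives (2) with the periodic operator $A$ in place of $I$.

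In one variable, $I-A$ has kernel $x-y-1/2$. In $d$ variables, $I-A$ is therefore a finite sum of operators of the following form: integrate $\varphi$ against a polynomial in a nonempty set of variables, apply $A$ in the other variables, and multiply by a polynomial. By (5), the first step maps $\mathcal K$ to a set $\mathcal S$ with $w(\mathcal S)<\infty$. Applying (6) in dimensions below $d$, or covering an interval if no variable remains, gives

$$\ln\mathcal N(\delta\epsilon,(I-A)\mathcal K,\mathcal L_p)=O\big(\epsilon^{-1}\ln^{d-2}(1/\epsilon)\big)$$

for each fixed $\delta>0$. A sum of two sets is covered by the sums of balls from their covers. Hence each of $I\mathcal K$ and $A\mathcal K$ has entropy at radius $(1+\delta)\epsilon$ at most that of the other at radius $\epsilon$, plus a lower order term. Let $\delta\to0$. □

## III. General Function Classes

We now identify $[0,1]^d$ with the torus. All functions are real unless stated otherwise, and Fourier multipliers satisfy $b(-k)=\overline{b(k)}$. For $s\ge1$, let $A$ be integration of order $s$ in each variable. This is the multiplier $a(k)=\prod_i a_1(k_i)$, where

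$$a_1(0)=1,\qquad a_1(k)=(2\pi|k|)^{-s}e^{-\mathrm i\pi s\,\mathrm{sgn}(k)/2}\quad(k\ne0).$$

A nonempty set $\mathcal K\subset\mathcal L_1$ is *rearrangement invariant* if membership depends only on the distribution of a function. We assume that

$$\lim_{\tau\to\infty}\ \sup_{\varphi\in\mathcal K}\int_{|\varphi|>\tau}|\varphi|\sqrt{\ln(2+|\varphi|)}=0.\tag{3}$$

Let $\mathcal Y$ be a rearrangement invariant Banach function space [4] with $\|\cdot\|_{\mathcal Y}\le C\|\cdot\|_p$ for some $p<\infty$. Its norm depends only on distributions, so it applies to any random variable. Put $\gamma=\|g\|_{\mathcal Y}$.

*Theorem 2:* Let $d\ge2$ and $s\ge1$. For every rearrangement invariant $\mathcal K$ satisfying (3),

$$\lim_{\epsilon\to0}\frac{\ln\mathcal N(\epsilon,A\mathcal K,\mathcal Y)}{\epsilon^{-1/s}\ln^{d-1}(1/\epsilon)}=c_{d,s}\big(\gamma\,\rho(\mathcal K)\big)^{1/s},\qquad c_{d,s}=\frac{s^{2-d}}{\pi^d\,(d-1)!}.\tag{4}$$

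*Comments:*

- If $\mathcal K$ is the unit ball of $\mathcal L_q$, $1<q\le\infty$, then $A\mathcal K$ is the periodic Sobolev class of dominating mixed smoothness $s$. For a given code length, the best accuracy in $\mathcal L_p$ is asymptotically $\gamma_p\gamma_{q'}$ times that for $p=q=2$. In particular, the leading term is unchanged by the duality $(p,q)\mapsto(q',p')$.
- No convexity is assumed. The class $\mathcal K$ may consist of the rearrangements of one function.
- Condition (3) is only slightly stronger than finiteness of $\rho(\mathcal K)$. For a class bounded in $\mathcal L_1$, finiteness means that the integrals in (3) are bounded.

The upper bound rests on three lemmas. The first is a rough estimate, in the manner of [3] and [10], which removes all frequencies outside a hyperbolic layer. The second shows that a polynomial with spectrum in this layer becomes "regular" after subtracting a term with a negligible description length. It uses the energy increment method of Frieze and Kannan [11]. The third is a central limit theorem for every regular polynomial, proved with Stein's argument for locally dependent sums [18]. We apply the last two lemmas first to the function being encoded and then to the coding error. The lower bound combines the volume method (see [19]) with Bussgang's linearization of a function of a Gaussian signal [8].

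For a finite symmetric set $\Omega\subset\mathbb Z^d$, let $X_\Omega$ be $|\Omega|^{-1/2}$ times a standard Gaussian vector in the space of trigonometric polynomials with spectrum in $\Omega$. Each value $X_\Omega(x)$ is standard normal. For $\mathcal S\subset\mathcal L_1$, put

$$w(\mathcal S)=\sup_\Omega E\sup_{\varphi\in\mathcal S}|\langle\varphi,X_\Omega\rangle|.$$

For $u\ge0$ and real $x$, either $|x|\le2\sqrt{\ln(2+u)}$ or $u<e^{x^2/4}$. So every field $X$ with standard normal values satisfies

$$E\sup_{\varphi\in\mathcal K}\int_{|\varphi|>\tau}|\varphi X|\le w_\tau:=2\sup_{\varphi\in\mathcal K}\int_{|\varphi|>\tau}|\varphi|\sqrt{\ln(2+|\varphi|)}+E\big[|g|e^{g^2/4};\,e^{g^2/4}>\tau\big].\tag{5}$$

By (3), $w_0<\infty$ and $w_\tau\to0$ as $\tau\to\infty$.

*Lemma 1:* For each $p<\infty$ there are $\theta>1$ and $C$ such that, for every multiplier $B$ with symbol $b$,

$$\ln\mathcal N(\epsilon,B\mathcal S,\mathcal L_p)\le C\sum_k\ln\Big(1+\big(w(\mathcal S)|b(k)|/\epsilon\big)^\theta\Big).$$

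*Proof:* We may assume that $p>2$, $0\in\mathcal S$, $w(\mathcal S)=1$, and the sum is finite. Suppose first that $|b|\le1$ and $b$ has finite support $\Omega$.

Sudakov's inequality [1] covers $B\mathcal S$ by $e^{C|\Omega|/v^2}$ balls of radius $v$ in $\mathcal L_2$, within the polynomials with spectrum in $\Omega$. Since $E\|X_\Omega\|_{2p}\le\gamma_{2p}$, the dual Sudakov inequality [1] covers each of these by $e^{C|\Omega|/v^2}$ balls of radius $v^2$ in $\mathcal L_{2p}$. By Hölder's inequality, the intersections have $\mathcal L_p$ diameter at most $2v^{1+\lambda}$, where $\lambda=(p-2)/(p-1)<1$. For radii below one, refine the cover of radius one by the usual volume bound. With $\theta_0=2/(1+\lambda)>1$, we obtain

$$\ln\mathcal N(u,B\mathcal S,\mathcal L_p)\le C|\Omega|\ln(1+u^{-\theta_0}),\qquad u>0.$$

In general, split $B$ according to the sets $\Omega_j=\{k:2^{j-1}<|b(k)|/\epsilon\le2^j\}$, $j\in\mathbb Z$. Cover the $j$th piece at radius $\epsilon/(10(1+j^2))$. For fixed $\theta\in(1,\theta_0)$, this costs at most $C|\Omega_j|\ln(1+2^{(j-1)\theta})$. All but finitely many of these covers have a single center, which may be moved to $0$ if the radius is doubled. The doubled radii add up to less than $\epsilon$. □

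Define $n$ by $2^n\le\epsilon^{-1/s}<2^{n+1}$, and put $D_0=2^nn^{d-1}$. Say that $k$ has *level* $l$ if $2^l\le\prod_i\max(1,|k_i|)<2^{l+1}$. There are $O(2^l(l+1)^{d-1})$ such frequencies, and they satisfy $|a(k)|\le2^{-sl}$. If $|b|\le\beta|a|$, Lemma 1 therefore gives, for any $d\ge1$,

$$\ln\mathcal N(\delta\epsilon,B\mathcal S,\mathcal L_p)\le CD_0\sum_{j\in\mathbb Z}2^j(1+|j|)^{d-1}\ln\Big(1+\big(\beta\,w(\mathcal S)\,2^{s(1-j)}/\delta\big)^\theta\Big).\tag{6}$$

The $j$th term accounts for level $n+j$. The series converges because $\theta s>1$, and its sum tends to zero with $\beta w(\mathcal S)$.

For the next two lemmas, fix integers $h\ge J\ge1$ and let $n\to\infty$. Constants may now depend on $h$ and $J$. Put

$$G=\lceil\ln^3n\rceil,\qquad\eta=\exp(-\ln^2n).$$

Every power of $n$ is $o(1/\eta)$, and every power of $1/\eta$ is $o(2^{G/2})$.

A *shape* is a vector $r\in\mathbb Z^d$ with all $r_i\ge2G$ and $\sum r_i=n$. The number of shapes is $M\sim n^{d-1}/(d-1)!$, which tends to infinity because $d\ge2$. The sets

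$$\Lambda_r=\{k:\ 2^{r_1-J}\le|k_1|<2^{r_1+J},\ \ 2^{r_i}\le|k_i|<2^{r_i+1}\text{ for }i\ge2\}$$

are disjoint. Let $\Lambda$ be their union, and let $\mathcal E_r$ and $\mathcal E$ be the spaces of polynomials with spectrum in $\Lambda_r$ and $\Lambda$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$. The dimension $D$ of $\mathcal E$ has the order of $D_0$.

*Coordinates.* Cut the half of $\Lambda_r$ with $k_1>0$ into *cells*, which are boxes with $2^{r_i-h}$ consecutive integers in direction $i$. Their number $\nu$ depends only on $d,h,J$, and dilation identifies the cells of different shapes. Every $W\in\mathcal E$ has a unique expression

$$W=\sum_rW_r,\qquad W_r=\sqrt2\,\mathrm{Re}\sum_cW_{r,c},$$

where the complex polynomial $W_{r,c}$ has spectrum in cell $c$ of $\Lambda_r$. Let $\Gamma_r$ be the grid with spacings $2^{h-r_i}$ and the uniform probability measure. Sampling is an isometry from the polynomials of one cell onto $\mathcal L_2(\Gamma_r)$. The *coordinates* of $W$ are the $D$ real and imaginary parts of $\sqrt{2\nu M}\,W_{r,c}(z)$, $z\in\Gamma_r$. Their mean square is $\|W\|_2^2$.

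Suppose a polynomial in one variable has $N$ consecutive frequencies and is sampled at $N$ equally spaced points. For $1<t<\infty$, its $\mathcal L_t$ norm is at most $C_t$ times the normalized $\ell_t$ norm of the samples. For $t=\infty$ the same holds with $C\ln(2N)$ in place of $C_t$ [21, Ch. X]. We apply this in each variable. If all coordinates of $W$ are at most $\beta$ in absolute value, then

$$\|W_r\|_t\le C_t\beta M^{-1/2}\quad(t<\infty),\qquad\|W_r\|_\infty\le Cn^d\beta M^{-1/2}.\tag{7}$$

*Groups.* An *$r$-box* is a half-open dyadic box with sides $2^{G-r_i}$. A *group* $\alpha=(r,Q)$ consists of the coordinates of shape $r$ whose point $z$ lies in the $r$-box $Q$. Each shape has $2^{n-dG}$ groups, each with $m=2\nu2^{d(G-h)}$ coordinates. Let $W_\alpha$ be the polynomial obtained by setting all other coordinates to zero. Let $|W|_\alpha$ be the root mean square of the coordinates in $\alpha$. We write $\operatorname{avg}$ for an arithmetic mean.

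*Tests.* Call $r'$ *near* $r$ if $\max_i|r_i-r_i'|\le G$, and *far* from $r$ otherwise. Let $\Gamma_r'$ be the grid with spacings $2^{-r_i-J-1}$. Sampling on any translate of $\Gamma_r'$ preserves the $\mathcal L_2$ norm on $\mathcal E_r$. Let $\mathcal H_r$ be the span of the restrictions to $\Gamma_r'$ of

- the spaces $\mathcal E_{r'}$ with $r'$ far from $r$, and
- the step functions on $r'$-boxes, for all shapes $r'$.

The restriction of $\mathcal E_{r'}$ has dimension at most $\prod_i2^{\min(r_i,r_i')+J+1}$. For far shapes $\sum_i\min(r_i,r'_i)<n-G$. Hence

$$\dim\mathcal H_r\le CM2^{n-G}.$$

Call $k$ and $-k$ *edge frequencies* if, for some $i$, $k_i$ is among the first or last $2^{r_i-2G}$ values in the cell of $k$. Their number in $\Lambda_r$ is $O(2^{n-2G})$. The set of *tests* $\mathcal T_r\subset\mathcal E_r$ consists of the polynomials of $\mathcal L_2$ norm at most one with only edge frequencies, together with the vectors representing the functionals

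$$W_r\longmapsto\operatorname*{avg}_{z\in\Gamma_r'}W_r(z+y)\,f_1(z)^{j_1}f_2(z)^{j_2}.$$

Here $y$ is any point of the torus, $f_1,f_2\in\mathcal H_r$ are bounded by $n^{2d}$, and $j_1,j_2$ are integers between $0$ and $\ln n$.

Every test has norm at most $\eta^{-4d}$. Moreover, $\mathcal T_r$ is a union of $O(\ln^2n)$ images of unit balls of normed spaces of dimension at most $CM2^{n-G}$, under maps with Lipschitz constant at most $2^{Cn}$. It therefore contains an $\eta$-net in $\mathcal L_2$ with at most $\exp(2^{n-G/2})$ elements. Fix these nets.

We call $W\in\mathcal E$ *regular* if

- $|W|_\alpha\le1$ for every group,
- every coordinate has absolute value at most $G^2$, and
- $|\langle W,\psi\rangle|\le2\eta$ for every test $\psi$ of every shape.

*Lemma 2:* There is a family of $e^{o(D)}$ subspaces $L\subset\mathcal E$, each a direct sum of subspaces of the groups and of dimension at most $2D/G^2$, with the following property. For each $U\in\mathcal E$ with $\|U\|_2\le1$, there is an $L$ in the family such that, with $U'=U-P_LU$ and $P_L$ the orthogonal projection,

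$$W=\sum_\alpha\lambda_\alpha U'_\alpha$$

is regular whenever $|\lambda_\alpha|\le G$ and $|W|_\alpha\le1$ for all $\alpha$.

*Proof:* Start with $L=\{0\}$. Repeat the following steps while either applies, recomputing $U'$ each time.

1. If a coordinate of $U'$ exceeds $G$ in absolute value, add that coordinate vector to $L$. This lowers $\|U'\|_2^2$ by at least $G^2/D$.
2. If $|\langle\sum\lambda_\alpha U'_\alpha,\psi\rangle|>\eta$ for a net element $\psi$ and some $|\lambda_\alpha|\le G$, add all the components $\psi_\alpha$ to $L$. The new space contains $\sum\lambda_\alpha\psi_\alpha$, whose norm is at most $G\eta^{-4d}$. So $\|U'\|_2^2$ drops by at least $\eta^{8d+2}/G^2\ge\eta^{10d}$.

There are at most $D/G^2$ steps of the first kind and $\eta^{-10d}$ of the second. Thus $\dim L\le D/G^2+\eta^{-10d}2^{n-dG}\le2D/G^2$. The final space is determined by the sets of coordinates and net elements used. The logarithm of the number of possible spaces is therefore at most

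$$\frac D{G^2}\ln(eG^2)+\eta^{-10d}\big(2^{n-G/2}+\ln(2M)\big)=o(D).$$

When the process stops, any $W$ as in the statement has coordinates bounded by $G^2$ and inner products with the nets bounded by $\eta$. Since $\|W\|_2\le1$, it is regular. □

*Lemma 3:* Uniformly over regular $W$ and $\varphi\in\mathcal L_2$,

$$\langle\varphi,W\rangle\le\rho(\varphi)+o(1)\|\varphi\|_2,\qquad\|W\|_{\mathcal Y}\le\gamma+o(1).$$

*Proof:* Let $\widetilde W_r$ be the sum of $W_{r'}$ over the at most $(2G+1)^d$ shapes near $r$. By (7),

$$\|W_r\|_t+\|\widetilde W_r\|_t\le C_tG^{d+2}M^{-1/2}\qquad(t<\infty),\tag{8}$$

and every sum of distinct $W_r$ is bounded by $n^{2d}$. For $x$ in an $r$-box $Q$, put

$$\sigma_r^2(x)=\frac{|W|_{(r,Q)}^2}{M}=\sum_c\operatorname*{avg}_{z\in Q\cap\Gamma_r}|W_{r,c}(z)|^2.$$

Then $\sigma^2:=\sum_r\sigma_r^2\le1$. Let $R_r=W_r\widetilde W_r-\sigma_r^2$. We first show that

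$$\Big\|\sum_rR_r\Big\|_t\to0\qquad\text{for every }t<\infty.\tag{9}$$

Call a quantity negligible if it is $O(n^{-j})$ for every $j$. We split the spectrum of $R_r$ into three parts.

The *low* part has $|k_i|<2^{r_i-2G}$ for all $i$. Let $\omega$ have this spectrum and $\|\omega\|_2\le1$. Sampling on $\Gamma_r$ preserves the norm of such polynomials. Let $W_r^\circ$ be $W_r$ with its edge frequencies removed, so that $\|W_r-W_r^\circ\|_2\le2\eta$. Each $\omega W^\circ_{r,c}$ still has spectrum in cell $c$. Hence

$$\langle\omega W_r^\circ,\widetilde W_r\rangle=\sum_c\operatorname*{avg}_{z\in\Gamma_r}\omega(z)\,\mathrm{Re}\big(W^\circ_{r,c}(z)\overline{W_{r,c}(z)}\big).$$

By the Cauchy–Schwarz inequality and the uniform bounds, restoring the edge frequencies changes both sides negligibly. If we then replace $\omega(z)$ by the mean $\bar\omega(z)$ of $\omega$ over the $r$-box containing $z$, the right side becomes $\langle\omega,\sigma_r^2\rangle$. This change is also negligible, because

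$$\operatorname*{avg}_{z\in\Gamma_r}|\omega(z)-\bar\omega(z)|\le2^d\sup_{|y_i|\le2^{G-r_i}}\|\omega(\cdot+y)-\omega\|_2\le C2^{-G}.$$

Thus the low part of $R_r$ has negligible $\mathcal L_2$ norm.

The *high* part has $|k_i|>2^{r_i+2G}$ for some $i$. Only $\sigma_r^2$ contributes to it. Translation by $u$ in direction $i$ changes this step function by at most $|u|2^{r_i-G}$ in squared $\mathcal L_2$ norm. Averaging Parseval's identity over $|u|\le2^{-r_i-2G}$ bounds the squared norm of the high part by $C2^{-3G}$.

Every remaining frequency satisfies $\big|\log_2|k_i|-r_i\big|\le2G$ for some $i$. A given $k$ does so for at most $CGn^{d-2}$ shapes. The Cauchy–Schwarz inequality at each frequency, with (8), gives

$$\Big\|\sum_rR_r\Big\|_2^2\le CGn^{d-2}\sum_r\|R_r\|_2^2+\text{negligible}\le\frac{CG^{4d+9}}n.$$

Also $\|\sum_rR_r\|_t\le C_tG^{2d+4}$ for every $t<\infty$. Interpolation proves (9).

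Now let $x$ be uniform on the torus and independent of $g$, and put

$$Z=W(x)+\sqrt{1-\sigma^2(x)}\,g,\qquad Z_r=Z-\widetilde W_r(x).$$

Fix an integer $l\ge1$. The conditional expectation of $Z_r^l$ given $x$ is a fixed polynomial in $W-\widetilde W_r$ and $\sigma^2$. Write $x=z+y$, where $z\in\Gamma_r'$ and $0\le y_i<2^{-r_i-J-1}$. For fixed $y$, both $(W-\widetilde W_r)(z+y)$ and $\sigma^2(z+y)$ belong to $\mathcal H_r$. For the first, use the translation invariance of $\mathcal E_{r'}$. For the second, two grid points in one dyadic box still lie in a common box of that size after adding $y$. Regularity therefore gives $|E[W_rZ_r^l]|\le C_l\eta$.

Gaussian integration by parts yields

$$EZ^{l+1}=l\,E[(1-\sigma^2)Z^{l-1}]+\sum_rE[W_r(Z^l-Z_r^l)]+O(M\eta).$$

Expand $Z_r^l=(Z-\widetilde W_r)^l$. This gives

$$EZ^{l+1}=l\,EZ^{l-1}+l\,E\Big[Z^{l-1}\sum_rR_r\Big]+O\Big(\sum_r\sum_{j=2}^lE|W_r\widetilde W_r^{\,j}Z^{l-j}|\Big)+O(M\eta).$$

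By Hölder's inequality, (8), and (9), the last three terms are $o(1)(1+\|Z\|_{l+1})^l$. Taking $l$ odd shows that every moment of $Z$ is bounded. Consequently $EZ^{l+1}=l\,EZ^{l-1}+o(1)$ for all $l$. Since $EZ=0$, all moments converge to those of $g$, along any sequence of regular polynomials.

Hence $Z$ can be coupled with a standard normal variable $g^*$ so that $\|Z-g^*\|_{\max(p,2)}=o(1)$, uniformly in $W$. Then

$$\langle\varphi,W\rangle=E[\varphi(x)Z]\le\rho(\varphi)+o(1)\|\varphi\|_2.$$

Finally, $W$ is the average of $Z$ and the equally distributed variable $W-\sqrt{1-\sigma^2}\,g$. So $\|W\|_{\mathcal Y}\le\|Z\|_{\mathcal Y}\le\gamma+o(1)$. □

*Proof of Theorem 2:*

Let $\varphi_\tau$ be $\varphi$ clipped to $[-\tau,\tau]$. By (5), the set of differences $\varphi-\varphi_\tau$, $\varphi\in\mathcal K$, has $w\le w_\tau$. The pointwise inequality behind (5) also gives $|\rho(\varphi)-\rho(\varphi_\tau)|\le w_\tau$. By (6), for any $\delta>0$ and large $\tau$, the image of these differences under $A$ has entropy at most $\delta D_0$ at radius $\delta\epsilon$. The clipped class is again rearrangement invariant, since Lebesgue measure has no atoms. It therefore suffices to treat a class $\mathcal K$ bounded by a constant $\tau>0$. Write $\rho=\rho(\mathcal K)$, and fix a small $\delta>0$.

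We next reduce $A$ to a multiplier that is constant on cells. On the cell where $j_i2^{r_i-h}\le|k_i|<(j_i+1)2^{r_i-h}$, replace each $|k_i|$ in the formula for $a$ by $(j_i+1)2^{r_i-h}$. The resulting value $\tilde a_c$ does not depend on $r$, because $\sum r_i=n$. Extend by conjugate symmetry and by zero off $\Lambda$, and call the multiplier $\widetilde A$. On $\Lambda$ we have $|\tilde a|\le|a|$ and $|a-\tilde a|\le C_{d,s}2^{J-h}|a|$.

If $J$ is large, $h$ is large given $J$, and $n$ is large given both, then

$$\ln\mathcal N(\delta\epsilon,(A-A\Pi)\mathcal K,\mathcal Y)\le\delta D_0,\qquad\ln\mathcal N(\delta\epsilon,(A\Pi-\widetilde A)\mathcal K,\mathcal Y)\le\delta D_0.\tag{10}$$

The second bound follows from (6). For the first, apply Lemma 1. The levels $n+j$ with $|j|\ge J-d$ contribute a tail of the series in (6). At the other levels, any $k\notin\Lambda$ has some $|k_i|<2^{2G+J}$, and there are only $O(G2^nn^{d-2})=o(D_0)$ such frequencies.

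Both bounds will be expressed through

$$\Theta(u)=\sum_{k\in\Lambda}\ln_+\frac{|a(k)|}u,\qquad\Theta_0(u)=c_{d,s}\,u^{-1/s}\ln^{d-1}(1/\epsilon).$$

For fixed $k_2,\dots,k_d$, the sum over $k_1$ is

$$2s\sum_{2^{r_1-J}\le k_1<2^{r_1+J}}\ln_+(y/k_1)\le2sy,\qquad y=\frac{u^{-1/s}}{(2\pi)^d|k_2\cdots k_d|}.$$

If $u/\epsilon$ is fixed, then $y/2^{r_1}$ lies between positive constants independent of $J$. The ratio of the two sides then tends to one as $n\to\infty$ and then $J\to\infty$. Within one shape, the sum of $|k_2\cdots k_d|^{-1}$ over $k_2,\dots,k_d$ is $(2\ln2)^{d-1}+o(1)$. Since $n\ln2\sim s^{-1}\ln(1/\epsilon)$, we obtain

$$\Theta(u)\le(1+o(1))\Theta_0(u)\quad\text{uniformly in }u>0,\tag{11}$$

$$\Theta(u)\ge(1-\delta)\Theta_0(u)\quad\text{for fixed }u/\epsilon\text{ and large }J,\ n.\tag{12}$$

*Upper Bound:* We encode $\widetilde A\varphi$, for $\varphi\in\mathcal K$, in three steps.

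First apply Lemma 2 to $\Pi\varphi/\tau$, and put $U'=\Pi\varphi-P_L\Pi\varphi$. The polynomial

$$W=\sum_\alpha\frac{U'_\alpha}{\max(|U'|_\alpha,\delta)}$$

is regular once $G\ge\tau/\delta$. It is orthogonal to $L$, because $L$ is a direct sum over the groups. Lemma 3 gives

$$\operatorname*{avg}_\alpha|U'|_\alpha-\delta\le\langle U',W\rangle=\langle\varphi,W\rangle\le\rho+\delta.$$

Specify $L$, and specify $P_L\Pi\varphi$ to accuracy $\delta$ in $\mathcal L_2$. There are $e^{o(D)}$ choices. Subtracting the specified polynomial from $\Pi\varphi$ leaves $U\in\mathcal E$ with $\operatorname{avg}_\alpha|U|_\alpha\le\rho+3\delta$.

Second, encode $\widetilde AU$. For each group $\alpha$ and cell $c$, round the root mean square of the corresponding $m/\nu$ coordinates of $U$ up to a positive multiple $t_{\alpha,c}$ of $\delta$. Put $t_\alpha^2=\operatorname{avg}_ct_{\alpha,c}^2$, so that $\operatorname{avg}_\alpha t_\alpha\le\rho+4\delta$. The integer array $(t_{\alpha,c}/\delta)$ has $o(D)$ entries and bounded mean. It therefore takes $e^{o(D)}$ values, and we specify it.

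The coordinates of $\widetilde AU$ labeled by $(\alpha,c)$ lie in a ball of root mean square radius $|\tilde a_c|t_{\alpha,c}$. For a number $u>0$ to be chosen, cover it by balls of radius $u\,t_{\alpha,c}/t_\alpha$. Rogers [16] showed that a Euclidean ball of radius $R>1$ in dimension $l\ge9$ can be covered by $Cl^{5/2}R^l$ unit balls. The logarithm of the total number of choices is thus at most

$$\sum_{\alpha,c}\Big(\frac m\nu\ln_+\frac{|\tilde a_c|t_\alpha}u+C\ln m\Big)\le\operatorname*{avg}_\alpha\Theta(u/t_\alpha)+o(D)\le(1+o(1))\,\Theta_0\Big(\frac u{\rho+4\delta}\Big)+o(D).$$

The last inequality uses (11) and the concavity of $t^{1/s}$. The remaining error is $uS$, where $S\in\mathcal E$ satisfies $|S|_\alpha\le1$ for every group.

Third, apply Lemma 2 to $S$, obtaining a new subspace $L$. Neither $P_L$ nor its complement increases any group norm. So $S-P_LS$ is regular, and $\|S-P_LS\|_{\mathcal Y}\le\gamma+\delta$ by Lemma 3. The coordinates of $P_LS$ are bounded by $\sqrt m$, so $\|P_LS\|_{\mathcal Y}\le C\sqrt{mM}$ by (7). Specifying $L$, and $P_LS$ to accuracy $\delta$ in $\mathcal Y$, takes $\exp(o(D)+O(G)\dim L)=e^{o(D)}$ choices.

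We have covered $\widetilde A\mathcal K$ at radius $u(\gamma+2\delta)$. Choose $u=(1-2\delta)\epsilon/(\gamma+2\delta)$ and use (10). This gives

$$\ln\mathcal N(\epsilon,A\mathcal K,\mathcal Y)\le\Theta_0\Big(\frac{(1-2\delta)\epsilon}{(\gamma+2\delta)(\rho+4\delta)}\Big)+2\delta D_0+o(D_0).$$

Let $\epsilon\to0$ and then $\delta\to0$.

*Lower Bound:* We may assume $\rho>0$. Choose a bounded nondecreasing $\psi$ such that $\psi(g)$ has the distribution of a member of $\mathcal K$ and $\bar\rho:=E[g\psi(g)]\ge\rho-\delta>0$. Let $\mathcal Y'$ be the associate space of $\mathcal Y$. The norm of $\mathcal Y$ is the supremum of pairings with the unit ball of $\mathcal Y'$ [4]. By rearrangement and truncation, there is a bounded nondecreasing $\chi$ with $\|\chi(g)\|_{\mathcal Y'}\le1$ and $\bar\gamma:=E[g\chi(g)]\ge\gamma-\delta>0$. Put

$$\epsilon'=(1+\delta)\epsilon,\qquad u=\frac{\epsilon'}{\bar\rho\bar\gamma},\qquad\Omega=\{k\in\Lambda:|a(k)|\ge u\}.$$

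Take $J$ large enough for (10) and (12), and so that each $|\Omega\cap\Lambda_r|$ has order $2^n$.

Let $X=X_\Omega$, and let $F_X$ be the distribution function of $X(x)$ for uniform $x$. Almost surely $X$ is a nonconstant polynomial, so $F_X$ is continuous. Hence $\psi_X=\psi(\Phi^{-1}(F_X(X)))$ has the distribution of $\psi(g)$, and belongs to $\mathcal K$. Define $\chi_X$ likewise. We claim that

$$E\|\Pi\psi_X-\bar\rho X\|_2\to0,\qquad E\|\Pi\chi_X-\bar\gamma X\|_2\to0.\tag{13}$$

Let $k^{(1)},k^{(2)},\dots$ be independent and uniform on $\Omega$. The covariance function of $X$ is $Ee^{2\pi\mathrm ik^{(1)}\cdot x}$. If $f$ is bounded and has coefficients $f_l$ in the orthonormal Hermite basis, the $k$th Fourier coefficient of $f(X)$ therefore has mean square

$$\sum_{l\ge0}f_l^2\,P\big(k^{(1)}+\dots+k^{(l)}=k\big).$$

The same formula applies after any Hermite terms are removed.

Take $k=0$ and let $f$ be the indicator of a half-line. We find that $F_X(t)$ has mean $\Phi(t)$ and variance at most $1/|\Omega|$. So the quantiles of $F_X$ converge in probability to those of $\Phi$. Since $\psi$ is bounded and continuous almost everywhere,

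$$E\|\psi_X-\psi(X)\|_2^2=E\int_0^1\big|\psi(\Phi^{-1}(t))-\psi(F_X^{-1}(t))\big|^2dt\to0.$$

Next, $\psi_1=\bar\rho$ and $0\notin\Lambda$, so

$$E\|\Pi\psi(X)-\bar\rho X\|_2^2=\sum_{l\ge2}\psi_l^2\,P\big(k^{(1)}+\dots+k^{(l)}\in\Lambda\big).$$

Fix $l\ge2$, and let $r^{(j)}$ be the shape of $k^{(j)}$. Each value of $r_i^{(j)}$ has probability $O(1/n)$. Thus, with probability tending to one, the numbers $r_i^{(1)},\dots,r_i^{(l)}$ differ pairwise by more than $G$ for every $i$. On this event the $i$th coordinate of the sum has absolute value at least $2^{\max_jr_i^{(j)}-J-1}$, and $\sum_i\max_jr_i^{(j)}>n+G$. The sum then lies outside $\Lambda$. Dominated convergence in $l$ proves (13) for $\psi$, and the same proof applies to $\chi$.

We now compare volumes in the space $\mathcal E'$ of polynomials with spectrum in $\Omega$, normalized so that its $\mathcal L_2$ unit ball has volume one. By (13), there is a set $\mathcal G\subset\mathcal E'$ of probability at least $1/2$ on which $\|X\|_2\le2$ and $\|\Pi\psi_X-\bar\rho X\|_2=o(1)$ uniformly. The density of $X$ decreases radially, and the median of $\|X\|_2$ tends to one. Hence $\operatorname{vol}\mathcal G\ge e^{-o(D)}$.

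Take a cover of $A\Pi\mathcal K$ by $N$ balls of radius $\epsilon'$. For one ball, let $\mathcal S$ be the convex hull of the points $\bar\rho AX$ such that $X\in\mathcal G$ and $A\Pi\psi_X$ lies in that ball. The $\mathcal L_2$ operator norm of $A$ on $\mathcal E$ is $O(\epsilon)$. So every $v\in(\mathcal S-\mathcal S)/(2\epsilon')$ satisfies

$$\|v\|_2\le C,\qquad v=v_1+v_2,\quad\|v_1\|_{\mathcal Y}\le1,\quad\|v_2\|_2=o(1).$$

For a fresh copy of $X$, it follows that

$$\bar\gamma\langle v,X\rangle\le\langle v,\chi_X\rangle+C\|\Pi\chi_X-\bar\gamma X\|_2\le1+o(1)+C\|\Pi\chi_X-\bar\gamma X\|_2.$$

Urysohn's inequality [1] states that a bounded convex set $\mathcal C\subset\mathcal E'$ satisfies

$$(\operatorname{vol}\mathcal C)^{1/|\Omega|}\le\frac{E\sup_{v\in\mathcal C}\langle v,X\rangle}{E\|X\|_2}.$$

Here $E\|X\|_2\to1$. The Brunn–Minkowski inequality and (13) now give

$$\operatorname{vol}\mathcal S\le\operatorname{vol}\frac{\mathcal S-\mathcal S}2\le(\epsilon'/\bar\gamma)^{|\Omega|}e^{o(D)}.$$

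The $N$ sets $\mathcal S$ cover $\bar\rho A\mathcal G$, whose volume is at least $e^{-o(D)}\prod_{k\in\Omega}\bar\rho|a(k)|$. Therefore $\ln N\ge\Theta(u)-o(D)$. By (10) and (12),

$$\ln\mathcal N(\epsilon,A\mathcal K,\mathcal Y)\ge(1-\delta)\,\Theta_0\Big(\frac{(1+\delta)\epsilon}{(\rho-\delta)(\gamma-\delta)}\Big)-\delta D_0-o(D_0).$$

Let $\epsilon\to0$ and then $\delta\to0$. □
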